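# ON THE SIZE OF THE BALLS IN THE LIN–HAN ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Lin and Han finds the distance between two ellipsoids by means of inscribed balls, and its authors asked for an acceleration that uses larger balls. Let $\kappa$ be the larger condition number of the two defining matrices. We show that, with radii up to twice the original ones, $\lceil\frac{\kappa}{4}\ln\frac1\epsilon\rceil$ steps either find a common point or reduce the error by the factor $\epsilon$, whatever the sizes and positions of the ellipsoids. No rule that keeps the centers of the balls in the ellipsoids can guarantee this in fewer than $\frac{\kappa-2}{4}\ln\frac1\epsilon$ steps. We then let the centers leave the ellipsoids but require both radii to follow one prescribed schedule. For large $\kappa$ we construct two ellipsoids in $R^3$ on which every such schedule, from a suitable starting point, either breaks down or needs $\Omega(\kappa)$ steps to halve the error.

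**Key words.** distance, ellipsoid, ball approximation, convergence rate, stepsize schedule, lower bound

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction.

We consider the problem

$$\min\ \|x-y\|\quad\text{subject to}\quad x\in E_1,\ \ y\in E_2. \tag{1.1}$$

Here $E_i:=\{x:q_i(x)\le0\}$ is an ellipsoid with nonempty interior, and

$$q_i(x):=\tfrac12x^TA_ix+b_i^Tx+\alpha_i$$

with $A_i$ symmetric and positive definite. Let $\mu_i$ and $L_i$ be the smallest and largest eigenvalues of $A_i$, and let $\kappa:=\max_iL_i/\mu_i$.

Given boundary points $x$ and $y$, the algorithm of Lin and Han [9] forms two tangent balls with centers $x-\gamma_1\nabla q_1(x)$ and $y-\gamma_2\nabla q_2(y)$. It takes the next two points on the line through these centers. The condition $\gamma_i\le1/L_i$ keeps the balls inside the ellipsoids. Lin and Han proved convergence without a rate, and for intersecting ellipsoids their theorem concerns accumulation points. They observed slow progress on thin ellipsoids and asked for an acceleration that lets the balls protrude. We give three results on how much this can gain.

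1. For $0<\gamma_i\le2/L_i$, each step multiplies the error by at most $\max_i\|I-\gamma_iA_i\|^2$. This factor is global and sharp. For fixed $\gamma_i<2/L_i$ it also gives finite termination when the interiors overlap.
2. Suppose that the centers stay in the ellipsoids, as the iteration in [9] requires. Then the best worst-case count for reducing the error by the factor $\epsilon$ is about $\frac\kappa4\ln\frac1\epsilon$, even for radii chosen with full knowledge of the problem and the iterates. For inscribed balls it is about $\frac\kappa2\ln\frac1\epsilon$.
3. Suppose that the centers may leave the ellipsoids and that step $k$ uses $\gamma_i=h_k/L_i$, where the numbers $h_k>0$ do not depend on the starting point. For large $\kappa$, in the worst case, either the line through the centers misses the ellipsoids or $\Omega(\kappa)$ steps are needed to halve the error.

The closest earlier results concern the projection of a point on one ellipsoid. Dai [4] proposed variants of the ball algorithm that work in two-dimensional sections, and proved linear convergence. Jia, Cai, and Han [8] compare such linearly convergent methods. A ball method for general smooth constraints is studied in [2]. To our knowledge, neither a sharp rate nor a lower bound for larger balls was known for two ellipsoids. Other methods for distance and separation problems appear in [5, 6, 7], and our lower bounds do not apply to them.

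The factor in the first result is that of gradient descent on a quadratic, so one might expect the known stepsize schedules to accelerate the ball algorithm. Young's schedule [13] halves the error of gradient descent on quadratics in $O(\sqrt\kappa)$ steps. The silver schedule does so in $O(\kappa^{0.787})$ steps on all smooth strongly convex functions [1], even with projections or proximal terms [3], and its exponent is optimal among prescribed schedules [10]. The third result shows that the ball algorithm has no such schedule, although its data are quadratic. As in the lower bounds for gradient descent [10, 11], we time a difficulty to coincide with a long step. There the objective is built to fit the schedule. Here the ellipsoids depend only on $\kappa$, and the timing comes from the starting point.

Section 2 states the algorithm for arbitrary radii. Sections 3, 4, and 5 prove the three results, and section 6 discusses their scope. The estimates for the three-dimensional example are in the appendix.

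## 2. The algorithm.

We measure the error against the signed distance

$$d:=\max_{\|w\|=1}\ \min\{w^T(y-x):x\in E_1,\ y\in E_2\}. \tag{2.1}$$

If the interiors are disjoint, $d$ is the optimal value of (1.1). Otherwise $d<0$, and $|d|$ is the length of the shortest translation that makes the interiors disjoint.

Given points $c_1$ and $c_2$, let $\ell$ be the line through them, with $\ell=\{c_1\}$ if they coincide. A *cut* along $\ell$ has one of three outcomes.

- If $\ell$ contains a point of $E_1\cap E_2$, the algorithm *terminates*.
- If $\ell$ misses $E_1$ or $E_2$, the algorithm *breaks down*.
- Otherwise the cut returns the closest points $\bar x\in\ell\cap E_1$ and $\bar y\in\ell\cap E_2$ of the two chords.

If $c_1\in E_1$ and $c_2\in E_2$, there is no breakdown, and the segment $[c_1,c_2]$ contains either a common point or both $\bar x$ and $\bar y$. In this case the cut is the operation used in [9].

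**Algorithm 1.**

*Initiation.* Choose an interior point $c_i$ of each $E_i$, and cut to obtain $(x_0,y_0)$. The *natural* initiation uses the centers of the ellipsoids.

*General steps.* For $k=1,2,\dots$, choose $\gamma_1,\gamma_2>0$, set

$$c_1=x_{k-1}-\gamma_1\nabla q_1(x_{k-1}),\qquad c_2=y_{k-1}-\gamma_2\nabla q_2(y_{k-1}),$$

and cut to obtain $(x_k,y_k)$.

The balls of step $k$ have centers $c_1,c_2$ and pass through $x_{k-1},y_{k-1}$, respectively. They lie in the ellipsoids when $\gamma_i\le1/L_i$ [9, Lemma 2.1]. The error is

$$\Delta_k:=\|x_k-y_k\|-d.$$

Any boundary points $x,y$ with

$$\nabla q_1(x)^T(y-x)>0\quad\text{and}\quad\nabla q_2(y)^T(x-y)>0 \tag{2.2}$$

can serve as $(x_0,y_0)$. Indeed, a slight extension of $[x,y]$ at both ends gives suitable interior points.

## 3. Convergence analysis.

A large tangent ball need not lie in its ellipsoid. The following lemma provides other balls that do, each passing through the center of the tangent ball.

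LEMMA 3.1. *Let $E=\{q\le0\}$ be an ellipsoid whose matrix $A$ has largest eigenvalue $L$. Let $0<\gamma\le2/L$ and $\|I-\gamma A\|^2\le\theta\le1$. For $x,z\in E$, put*

$$c=x-\gamma\nabla q(x),\qquad m=\theta x+(1-\theta)z.$$

*Then the ball with diameter $[c,m]$ is contained in $E$.*

*Proof.* Let $\xi$ be in this ball, so that $(\xi-c)^T(\xi-m)\le0$. Put $s=(\xi-c)/\gamma$ and $f(\zeta)=q(\zeta)-s^T\zeta$. Then $\xi=x-\gamma\nabla f(x)$. If $\zeta^*$ minimizes $f$, we have $\xi-\zeta^*=(I-\gamma A)(x-\zeta^*)$, and therefore

$$f(\xi)-f(\zeta^*)\le\theta\,(f(x)-f(\zeta^*)). \tag{3.1}$$

Since $f(\zeta^*)\le f(z)$, it follows that $f(\xi)\le\theta f(x)+(1-\theta)f(z)$. In terms of $q$, this reads

$$q(\xi)\le\theta q(x)+(1-\theta)q(z)+s^T(\xi-m)\le0.\qquad\square$$

The same weights $\theta$ and $1-\theta$ occur in the exact analysis of the proximal gradient method in [12].

THEOREM 3.2. *Suppose that step $k$ uses $0<\gamma_i\le2/L_i$, and let $\theta=\max_i\|I-\gamma_iA_i\|^2$. Then $c_i\in E_i$, and the step either terminates or gives*

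$$\Delta_k\le\theta\,\Delta_{k-1}.$$

*Proof.* Lemma 3.1 shows that $c_i\in E_i$. Suppose that the step does not terminate, and put $w=(c_2-c_1)/\|c_2-c_1\|$. Let $z_1$ maximize $w^Tz$ over $E_1$, let $z_2$ minimize it over $E_2$, and set

$$m_1=\theta x_{k-1}+(1-\theta)z_1,\qquad m_2=\theta y_{k-1}+(1-\theta)z_2.$$

The orthogonal projection $\xi_i$ of $m_i$ on $\ell$ satisfies $(\xi_i-c_i)^T(\xi_i-m_i)=0$. By Lemma 3.1, $\xi_i\in\ell\cap E_i$. Now $x_k$ maximizes $w^Tz$ on the first chord, and $y_k$ minimizes it on the second. Hence

$$\begin{aligned}
\|x_k-y_k\|=w^T(y_k-x_k)&\le w^T(\xi_2-\xi_1)=w^T(m_2-m_1)\\
&\le\theta\|x_{k-1}-y_{k-1}\|+(1-\theta)d,
\end{aligned}$$

where the last inequality uses (2.1). $\square$

The factor $\theta$ cannot be lowered. Take an ellipse with matrix $\operatorname{diag}(\lambda,\lambda')$ and a disjoint mirror image of it in a horizontal line. Use a symmetric starting pair and $\gamma_1=\gamma_2=\gamma$. Each step multiplies the horizontal offset from the solution by $1-\gamma\lambda$, and the error is asymptotically proportional to the square of this offset. Either eigenvalue can play the role of $\lambda$. For $\gamma\lambda=2$ the iterates oscillate forever.

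COROLLARY 3.3. *Let $\gamma_i=2/(\mu_i+L_i)$ at every step. Then the following statements hold.*

(1) *Until termination, $\Delta_k\le\left(\frac{\kappa-1}{\kappa+1}\right)^{2k}\Delta_0\le e^{-4k/\kappa}\Delta_0$.*

(2) *If $d<0$, the algorithm terminates within $\lceil\frac\kappa4\ln(\Delta_0/|d|)\rceil$ steps.*

(3) *If $d\ge0$ and the algorithm does not terminate, the iterates converge R-linearly to the unique solution of (1.1).*

*For $\gamma_i=1/L_i$ the same statements hold with $(1-1/\kappa)^{2k}\le e^{-2k/\kappa}$ in (1) and with $\kappa/2$ in (2).*

*Proof.* Part (1) follows from Theorem 3.2. If $d<0$, a step that does not terminate leaves $\Delta_k>|d|$, and this gives (2).

For (3), let $w$ attain the maximum in (2.1). A solution $(x^*,y^*)$ of (1.1) must consist of the unique maximizer of $w^Tz$ on $E_1$ and the unique minimizer on $E_2$. Thus $\nabla q_1(x^*)=g_1w$ and $\nabla q_2(y^*)=-g_2w$ with $g_1,g_2>0$. Expanding $q_1(x_k)=q_2(y_k)=0$ about the solution, as in [9, Theorem 3.3], we obtain

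$$\frac{\mu_1}{2g_1}\|x_k-x^*\|^2+\frac{\mu_2}{2g_2}\|y_k-y^*\|^2\le w^T(y_k-x_k)-d\le\Delta_k.$$

The proof for $\gamma_i=1/L_i$ is the same. $\square$

## 4. A lower bound for centers in the ellipsoids.

In this section the parameters may differ between the two ellipsoids and may depend in any way on the problem and the iterates.

THEOREM 4.1. *Let $\kappa>2$ and $0<\epsilon<1$, and let $N\ge0$ be an integer with $(1-2/\kappa)^{2N}>\epsilon$. There are an ellipse $E_1\subset R^2$ with condition number $\kappa$ and a number $\Delta>0$ such that, for each $d\ge-\epsilon\Delta$, some mirror image $E_2$ of $E_1$ at signed distance $d$ has the following property. The natural initiation gives $\Delta_0=\Delta$, and for all parameters that keep $c_i\in E_i$, the first $N$ steps do not terminate and leave*

$$\Delta_N>\epsilon\Delta_0.$$

*If the balls themselves must lie in the ellipses, the hypothesis can be weakened to $(1-1/\kappa)^{2N}>\epsilon$.*

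*Proof.* Put $H=2$ in the first case and $H=1$ in the second. Fix $0<\lambda<1-H/\kappa$ with $\lambda^{2N}>\epsilon$. Let $A$ be $\operatorname{diag}(1,\kappa)$ rotated through a small angle $\phi\ne0$, and let $q_1(x)=\frac12(x^TAx-1)$. All $o(1)$ terms refer to $\phi\to0$.

Write $x=(p,u)$, and let $u=f(p)$ be the upper arc of $E_1$. Its highest point has abscissa $p^*\ne0$, and $p^*\to0$. Choose the sign of $\phi$ so that $p^*<0$. For $\phi=0$ we have $f(p)=\sqrt{(1-p^2)/\kappa}$ and $\partial q_1/\partial p=p$. By smooth dependence on $\phi$, the following estimates hold on the upper arc, uniformly for $p^*\le p\le0$:

$$\begin{gathered}
\nabla q_1=(0,\sqrt\kappa)+o(1),\qquad \frac{\partial q_1}{\partial p}=(1+o(1))(p-p^*),\\
f(p^*)-f(p)=(1+o(1))\frac{(p-p^*)^2}{2\sqrt\kappa}.
\end{gathered}\tag{4.1}$$

Put $\Delta=2(f(p^*)-f(0))$ and $I_k=[p^*+\lambda^k|p^*|,\,0]$. These intervals increase with $k$. For small $\phi$,

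$$2(f(p^*)-f(p))>\epsilon\Delta\qquad\text{for all }p\in I_N. \tag{4.2}$$

Let $E_2$ be the mirror image of $E_1$ in the line $u=f(p^*)+d/2$. The vertical direction in (2.1) shows that the signed distance is at least $d$. The ellipses contain discs of radius $\kappa^{-1/2}+o(1)$ that are tangent at the top of $E_1$ and the bottom of $E_2$. Since $d\ge-o(1)$, these discs have signed distance $d$. Enlarging the sets cannot increase (2.1), so the ellipses also have signed distance $d$.

The vertical gap between the ellipses at abscissa $p$ is $d+2(f(p^*)-f(p))$. By (4.2), it is positive on $I_N$. The natural initiation cuts along $p=0$ and gives $\Delta_0=\Delta$.

We show by induction that, for $k\le N$, the point $x_k$ lies on the upper arc of $E_1$, the point $y_k$ lies on the lower arc of $E_2$, and both abscissas are in $I_k$. Assume this for some $k<N$, and let $g=\nabla q_1(x_k)$. The condition $c_1\in E_1$ means that

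$$\gamma_1\le\frac{2\|g\|^2}{g^TAg}=\frac{2+o(1)}{\kappa}.$$

If the whole ball lies in $E_1$, its radius $\gamma_1\|g\|$ is at most the smaller semiaxis $\kappa^{-1/2}$. In both cases $\gamma_1\le(H+o(1))/\kappa$, and the same bound holds for $\gamma_2$.

By (4.1), both centers have abscissas in $I_{k+1}$, and hence so does every point of $[c_1,c_2]$. The vertical gap is positive there. Thus the step does not terminate, and the new abscissas lie in $I_{k+1}$.

Suppose that $x_{k+1}$ were on the lower arc of $E_1$. It would then be within $o(1)$ of $(0,-\kappa^{-1/2})$. The center $c_2$ has abscissa $o(1)$ and height at least $\kappa^{-1/2}-o(1)$. The direction from $x_{k+1}$ to $c_2$ would therefore point into $E_1$, contrary to the definition of the cut. The same argument applies to $y_{k+1}$, and the induction is complete.

By (4.2), the heights of $y_N$ and $x_N$ differ by more than $d+\epsilon\Delta$. Hence $\Delta_N>\epsilon\Delta_0$. $\square$

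The first hypothesis holds whenever $N<\frac{\kappa-2}4\ln\frac1\epsilon$, and the second whenever $N<\frac{\kappa-1}2\ln\frac1\epsilon$. The constants $1/4$ and $1/2$ in Corollary 3.3 are therefore optimal for the two classes of rules. The choice $d=-\epsilon\Delta$ shows that they are optimal in the termination bound as well.

## 5. Lower bounds for prescribed radii.

We now allow the centers to leave the ellipsoids. A *schedule* is a sequence of positive numbers $h_1,h_2,\dots$, fixed before the initiation. It prescribes $\gamma_i=h_k/L_i$ at step $k$. We first show that a schedule meant for all ellipsoids cannot exceed the bound of Theorem 3.2 even once.

THEOREM 5.1. *A schedule avoids breakdown for all pairs of ellipsoids and all initiations if and only if $h_k\le2$ for every $k$. If some $h_k>2$, breakdown occurs for two disjoint congruent ellipses and a suitable initiation.*

*Proof.* Sufficiency follows from Theorem 3.2. Suppose that $h_k>2$. For small $b>0$, let

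$$q_1(p,u)=\tfrac12\left((p+bu)^2+b^2p^2-1\right),$$

and let $E_2$ be the mirror image of $E_1$ in a horizontal line far above it. The largest eigenvalue $L$ lies in $[1,1+2b^2]$, so $h_k/L>2$ for small $b$.

From a symmetric pair, every cut is vertical. Put $z=bp$. On the upper arc we have $p+bu=\sqrt{1-z^2}$, so a step with parameter $\gamma$ sends $z$ to

$$F_\gamma(z)=(1-\gamma b^2)z-\gamma b\sqrt{1-z^2}.$$

The step breaks down if $|F_\gamma(z)|>1$. The point $z^*=-(1+b^2)^{-1/2}$ is fixed by every $F_\gamma$. The point $\hat z=-(1+4b^2)^{-1/2}>z^*$ satisfies

$$F_\gamma(\hat z)=-\frac{1+\gamma b^2}{\sqrt{1+4b^2}}<-1\qquad\text{for }\gamma>2.$$

Each $z_0\in[z^*,0]$ gives a starting pair that satisfies (2.2). If none of these breaks down before step $k$, then $z_{k-1}$ is a continuous function of $z_0$. It equals $z^*$ at $z_0=z^*$. At $z_0=0$ it is $O(b)$, which exceeds $\hat z$ for small $b$. Hence $z_{k-1}=\hat z$ for some start, and step $k$ breaks down. $\square$

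The condition number in this proof depends on the schedule. The proof therefore does not exclude a schedule that is tuned to $\kappa$ and postpones its long steps. To exclude these, we use two thin ellipsoids whose rims cross and nearly touch. The iterates travel along the rims for a time proportional to $\kappa$, and a long step taken just before the crossing misses both ellipsoids.

Let $0<\beta<1$. Write the points of $R^3$ as $x=(p,v/\sqrt3,u)$, put $a=p-v$, and define

$$q_1(x)=\tfrac12\left(a^2+\beta(p^2+u^2+1)\right)-u,\qquad q_2(x)=q_1(Jx), \tag{5.1}$$

where $J=\operatorname{diag}(1,-1,-1)$. The set $E_1$ lies in the half-space $u>0$ and has $(0,0,\beta)$ as an interior point. Thus the ellipsoids are disjoint and $d\le2\beta$. The eigenvalues of either matrix are $L$, $3\beta/L$, and $\beta$, where $4\le L\le5$. The condition number is therefore less than $9/\beta$.

From a pair $(x,Jx)$, a step with $\gamma_1=\gamma_2=\gamma$ has centers $c$ and $Jc$, where

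$$p_c=p-\gamma(a+\beta p),\qquad v_c=v+3\gamma a,\qquad u_c=u+\gamma(1-\beta u). \tag{5.2}$$

Unless it breaks down, the step returns $(\bar x,J\bar x)$ with

$$(\bar p,\bar v,\bar u)=(p_c,\,tv_c,\,tu_c). \tag{5.3}$$

Here $t$ is the number of least absolute value for which this point is in $E_1$.

For small $\beta$ and $100\le s\le7/(25\beta)$, let $x(s)$ be the boundary point of $E_1$ with

$$p=s,\qquad a=2,\qquad\beta u=1-\sqrt{1-\beta^2s^2-4\beta-\beta^2}.$$

The pair $(x(s),Jx(s))$ satisfies (2.2), because

$$\nabla q_1(x)^T(Jx-x)=2\left(av+u(1-\beta u)\right). \tag{5.4}$$

We write $p_j,v_j,u_j,a_j$ for the quantities belonging to $x_j$. The next lemma contains the two facts that we need about these iterates. It is proved in the appendix.

LEMMA 5.2. *Let $\beta$ be sufficiently small, and let $0\le m\le10^{-6}/\beta$. Suppose that $m$ steps from $(x(s),Jx(s))$, each with $\gamma_1=\gamma_2\le200$, are completed without breakdown.*

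(1) *If $s=7/(25\beta)$, then $p_j>1/(5\beta)$ for all $j\le m$.*

(2) *If $\min_{j\le m}p_j=100$, then step $m+1$ breaks down for every $\gamma_1=\gamma_2>200$.*

THEOREM 5.3. *For every sufficiently large $\kappa$, there are two disjoint congruent ellipsoids in $R^3$, with condition number at most $\kappa$, that have the following property. Let $N=\lfloor10^{-7}\kappa\rfloor$. For every schedule there is an initiation for which either*

(1) *the algorithm breaks down within $N$ steps, or*

(2) *$\Delta_j>\Delta_0/2$ for all $j\le N$.*

*If $h_k>1000$ for some $k\le N$, there is an initiation for which (1) holds.*

*Proof.* Use (5.1) with $\beta=9/\kappa$, so that $N\le10^{-6}/\beta$. Assume that no start $x(s)$ leads to breakdown within $N$ steps. Then $u_c\ne0$ at each of these steps, since the line meets $E_1$. The number $t$ in (5.3) is the root nearer to zero of a quadratic whose leading coefficient is positive and whose roots both have the sign of $u_c$. Hence the iterates depend continuously on $s$.

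Suppose that $h_k/L>200$ for some $k\le N$, and take the first such $k$. The continuous function $s\mapsto\min_{j<k}p_j$ is at most $100$ at $s=100$. By Lemma 5.2(1), it exceeds $100$ at $s=7/(25\beta)$. It therefore equals $100$ for some $s$. By Lemma 5.2(2), step $k$ breaks down for that start, contrary to our assumption. Thus $h_k\le200L\le1000$ for all $k\le N$, which proves the last assertion.

Now take $s=7/(25\beta)$. Lemma 5.2(1) gives $\beta p_j>1/5$ for all $j\le N$. On $E_1$ we have $u\le2/\beta$ and $|a|\le\sqrt{2u}\le2/\sqrt\beta$. Hence, as $\beta\to0$,

$$\beta\|x_j-y_j\|\ge\frac{2\beta v_j}{\sqrt3}\ge\frac2{5\sqrt3}-o(1)>0.23,$$

while

$$\beta\|x_0-y_0\|=\frac2{25}\sqrt{\frac{49}3+1}+o(1)<0.34.$$

Since $0<d\le2\beta$, alternative (2) follows. $\square$

The ellipsoids are chosen before the schedule, so the schedule may depend on all of their data. By Corollary 3.3, the constant schedule $h_k=1$ halves the error in $O(\kappa)$ steps. The order of the lower bound is therefore optimal.

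## 6. Discussion.

Theorem 3.2 provides a stopping test that needs no factorization. If $\theta<1$ and $D_k=\|x_k-y_k\|$, it can be rewritten as

$$D_k-\frac{\theta}{1-\theta}(D_{k-1}-D_k)\le d\le D_k.$$

A positive left-hand side certifies that the ellipsoids are disjoint.

The upper bounds extend beyond ellipsoids. Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $0<\gamma\le2/L$. By [12], a gradient step on $f$ satisfies (3.1) with $\theta=\max\{(1-\gamma\mu)^2,(1-\gamma L)^2\}$. The proof of Lemma 3.1 uses the quadratic form of $q$ only to obtain (3.1). Theorem 3.2 and Corollary 3.3 therefore hold with this factor when $q_1$ and $q_2$ are such functions.

Our lower bounds do not rule out every use of larger balls. They leave open rules that both inspect the iterates and place centers outside the ellipsoids, such as trying a long step and discarding it if it fails. Theorem 5.3 assumes one schedule for both ellipsoids and a worst-case initiation. It concerns the first halving of the error, not the rate attainable near the solution. We have not tried to optimize its constants.

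## Appendix. The proof of Lemma 5.2.

We keep the hypotheses of Lemma 5.2. All $o(1)$ terms refer to $\beta\to0$ and are uniform in $s$, $m$, and the parameters. Unbarred and barred letters denote consecutive iterates. Every iterate is on the boundary of $E_1$, so

$$2u-\beta u^2=a^2+\beta(p^2+1). \tag{A.1}$$

LEMMA A.1. *If an iterate has $p>1$, then $a>-\beta p$. In particular, the next step decreases $p$ strictly.*

*Proof.* Each iterate is the end of its chord that is nearer to the $p$-axis, so (5.4) is nonnegative. Using $v=p-a$ and (A.1), we get

$$0\le ap-a^2+u-\beta u^2\le ap-\tfrac12a^2+\tfrac12\beta(p^2+1)<p(a+\beta p).$$

The second assertion follows from (5.2). $\square$

Thus, as long as $p\ge100$, we have $\beta p\le7/25$ and $a>-1$.

LEMMA A.2. *Let $n\le m$ and $p_0,\dots,p_n\ge100$. Then $\beta u_j\le1/20$ for $j\le n$. In each of the first $n$ steps, $u\le u_c\le1/(20\beta)$ and $t>0$.*

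*Proof.* We have $\beta u_0\le1/25+o(1)$ and $5000\beta m\le1/200$. By induction, it suffices to show that a step with $\beta u\le1/20$ satisfies

$$u\le u_c\le u+200,\qquad t>0,\qquad\bar u\le u+5000.$$

The first claim follows from (5.2), and it implies the second. The third is clear if $t\le1$.

Suppose that $t>1$. Then $c\notin E_1$, so Lemma 3.1 gives $\gamma>2/L\ge2/5$. By Lemma A.1,

$$v_c=p+(3\gamma-1)a\ge p-600\beta p\ge p/2.$$

Since $\bar a=p_c-tv_c>-1$, we also have

$$0<(t-1)v_c=(1-4\gamma)a-\gamma\beta p-\bar a<1-(4\gamma-1)a.$$

This shows that $a<2$. Together with $a>-1$, it also gives $(t-1)v_c<800$.

Now (A.1) yields $u\le a^2+\beta(p^2+1)\le p$. Hence $u_c\le3p\le6v_c$, and

$$\bar u=u_c+(t-1)u_c\le u+200+6\cdot800=u+5000.\qquad\square$$

LEMMA A.3. *Under the assumptions of Lemma A.2, $p_ju_j\ge v_j$ for all $j\le n$.*

*Proof.* At the start, $u_0\ge2$ and $v_0<p_0$. Suppose that $pu\ge v$, which means that $p(u-1)+a\ge0$. By (5.2) and (5.3), $\bar p\bar u-\bar v=t\Phi$, where

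$$\Phi=\bar pu_c-v_c=\big[\bar p(u-1)+a\big]+\gamma\big[(1-\beta u)\bar p-4a-\beta p\big].$$

Since $t>0$, we must show that $\Phi\ge0$.

First let $a\ge0$. The first bracket is nonnegative. This is clear if $u\ge1$, and otherwise it follows from $\bar p\le p$. From $(1-\gamma\beta)p=\bar p+\gamma a$ we get $\beta p\le\bar p/20+a/2$ for small $\beta$. By Lemma A.2, the second bracket is then at least $0.9(\bar p-5a)$. This settles the case $5a\le\bar p$.

If $5a>\bar p$, then $a>20$, and (A.1) gives $u-1\ge a^2/2-1\ge0.45a^2$. Hence

$$\Phi\ge100\cdot0.45\cdot20\,a-200\cdot4.5\,a=0.$$

Finally let $a<0$. Then $u>1$ and $\bar p\ge(1-\gamma\beta)p$. The first bracket is at least $-(1-\gamma\beta)a+a=\gamma\beta a$. Therefore, for small $\beta$,

$$\Phi\ge\gamma\big[(1-\beta u)\bar p-\beta p-(4-\beta)a\big]>0.\qquad\square$$

*Proof of Lemma 5.2.* (1) Suppose that the assertion fails, and let $n\le m$ be the first index with $\beta p_n\le1/5$. One step decreases $p$ by at most $200(2/\sqrt\beta+1)$. Thus $\beta p_n=1/5-o(1)$, and Lemma A.2 applies.

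We follow the ratio $\omega=v/u$, which starts at $\omega_0=7+o(1)$. Lemma A.1 gives $v<(1+\beta)p$, and (A.1) gives $u\ge\beta p^2/2$. Hence

$$\omega_j\le\frac{2(1+\beta)}{\beta p_j}\le10+o(1)\qquad\text{for }j\le n. \tag{A.2}$$

In each of the first $n$ steps we have

$$\frac1{50\beta}\le u_c\le\frac1{20\beta},\qquad 3\beta p+(1-\beta u)\omega\le11,\qquad p>\bar p.$$

Since $\bar\omega=v_c/u_c$, it follows from (5.2) that

$$\bar\omega-\omega=\frac{3(p-\bar p)-\gamma\left(3\beta p+(1-\beta u)\omega\right)}{u_c}\ge60\beta(p-\bar p)-110000\,\beta.$$

Summing over these steps and using $\beta n\le10^{-6}$, we obtain

$$\omega_n\ge7+60\left(\frac7{25}-\frac15\right)-0.11-o(1)=11.69-o(1).$$

This contradicts (A.2).

(2) By Lemma A.1, the minimum is attained at $j=m$. We drop this index, so that $p=100$. Lemma A.2 and (A.1) give

$$a^2\ge1.95u-o(1). \tag{A.3}$$

If $a<1$, then $|a|<1$, while Lemma A.3 gives $u\ge0.99$. This contradicts (A.3). Hence $a\ge1$, and (A.3) now gives $u\le a^2$.

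For $\gamma>200$, formula (5.2) yields

$$p_c\le100-\gamma a\le-\tfrac12\gamma a,\qquad v_c=100+(3\gamma-1)a\ge2\gamma a,\qquad0<u_c\le a^2+\gamma.$$

Consider the point of the line through the centers with $(p,v,u)=(p_c,tv_c,tu_c)$. For $t\le0$ its last coordinate is nonpositive, so it is outside $E_1$. For $t>0$,

$$2q_1>(|p_c|+tv_c)^2-2tu_c\ge t\,(4|p_c|v_c-2u_c)\ge t\,(4\gamma^2a^2-2a^2-2\gamma)>0.$$

The whole line misses $E_1$, and the step breaks down. $\square$
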